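# Point-to-Subspace Query in $\ell^1$ with a Known Subspace: Lower Bounds and a Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust recognition compares a query with subspaces that are fixed long before the query arrives. This raises the following question: *if an $r$-dimensional subspace is known in advance, how much must be learned about a query to approximate its $\ell^1$ distance to the subspace within a factor $\eta$?* In $\ell^2$, a constant number of linear measurements is enough. We prove that in $\ell^1$ an explicit subspace requires $\tilde\Omega(r/\eta^4)$ measurements, and as many bits of fully interactive communication. For a random $r$-dimensional subspace of $\mathbb R^{2r}$, we determine the number of measurements at every $\eta$: it is $\tilde\Theta\big(r/\eta^4+(r/\eta^2)^{2/3}+1\big)$. The lower bounds come from using Cauchy variables as noise in the query.

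## 1 Introduction

Low-dimensional linear models describe many kinds of visual data, and the $\ell^1$ distance to such a model tolerates occlusions and other sparse errors. Sun, Zhang and Wright [1] therefore cast robust recognition as a search problem.

**Problem 1 (Nearest Subspace Search with a Gap).** *Given $r$-dimensional subspaces $S_1,\dots,S_n\subset\mathbb R^D$ and a query $q$, find the subspace minimizing $d_1(q,S_i)=\min_{v\in S_i}\|q-v\|_1$, under the promise that all the others are at least $\eta$ times farther.*

For fixed $\eta>1$, they showed that a Cauchy projection to $\mathrm{poly}(r\log n)$ dimensions preserves the answer with constant probability. Their projection does not look at the subspaces, although these are available at preprocessing time. We ask what can be gained by looking. The difficulty is already present for one subspace.

**Problem 2 (Main, Distance to a Known Subspace).** *A subspace $S\subset\mathbb R^D$ of dimension $r$ and a gap $\eta\ge2$ are known. Given a query $q$, decide with success probability $2/3$ whether $q$ is* near, *$d_1(q,S)\le1$, or* far, *$d_1(q,S)\ge\eta$.*

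**Measures of Cost.** Let $\mathsf M(S,\eta)$ be the least number of rows of a random matrix $P$ such that Problem 2 can be solved from $P$ and $Pq$. The law of $P$ may depend on $S$, the measurements are exact real numbers, and the decoder is any measurable function.

Let $\mathsf C(S,\eta)$ be the least number of bits that two parties must exchange when they hold vectors $a$ and $a'$ with $q=a+a'$. They share randomness and may use any number of rounds. The last bit sent is the answer.

**What Knowing the Subspace Might Buy.** Let $\Pi$ be the orthogonal projector onto $S^\perp$. The $\ell^2$ distance to $S$ is $\|\Pi q\|_2$, so $O(1)$ measurements approximate it, whatever $r$ is. The $\ell^1$ norm of a vector also takes only $O(1)$ measurements [2]. One might expect the same for $d_1(q,S)$, since we want a single bit and do not need the $r$ coordinates of the nearest point. We show instead that the cost is nearly linear in $r$ for every constant or polylogarithmic gap.

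**Cauchy Variables as Noise.** Our hard queries have i.i.d. residuals with a Cauchy component. This component is cheap in $\ell^1$, but it hides much more than its size suggests. Against a small sketch it acts as Gaussian noise of large variance. Against an $s$-bit protocol it hides every shift whose entries are well below $1/\sqrt s$.

**Notation.** We put $L=\log D$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve absolute constants only, and a tilde hides powers of $L$. We assume $D$ exceeds an absolute constant, since the bounds are otherwise trivial.

## 2 Main Results and Theoretical Analysis

Our first result applies whenever each coordinate vector is equivalent, modulo $S$, to a vector with small entries. Define
$$\mu(S)=\max_i\ \min_{v\in S}\|e_i-v\|_\infty .$$

**Theorem 3.** *If $\dim S\le D/2$ and $\mu=\mu(S)$, then for every $\eta\ge2$,*
$$\mathsf C(S,\eta)\gtrsim\frac1{\mu^2\eta^4L^{11}},\qquad \mathsf M(S,\eta)\gtrsim\frac1{\mu^2\eta^4L^{12}} .$$

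For an explicit example, let $r$ be a power of two, let $W$ be the orthogonal $r\times r$ Walsh–Hadamard matrix, and take $S=\{(y,Wy):y\in\mathbb R^r\}$. Modulo $S$ we have $(e_i,0)\equiv(0,-We_i)$ and $(0,e_i)\equiv(-W^{\top}e_i,0)$. Hence $\mu\le r^{-1/2}$, and both costs are $\tilde\Omega(r/\eta^4)$. Here $d_1(\cdot,S)$ is the optimal value of basis pursuit in the spike–Walsh dictionary. A uniformly random $r$-dimensional subspace of any $\mathbb R^D$, $D\ge 2r$, has $\mu\lesssim\sqrt{L/r}$ (Section 5.2), so it is also hard.

For random subspaces of half dimension we find the entire trade-off.

**Theorem 4.** *Let $S$ be a uniformly random $r$-dimensional subspace of $\mathbb R^{2r}$. With probability $1-O(1/r)$, for all $\eta\ge2$,*
$$\frac r{\eta^4L^9}+\Big(\frac r{\eta^2L^5}\Big)^{2/3}\ \lesssim\ \mathsf M(S,\eta)\ \lesssim\ \frac{rL^2}{\eta^4}+L\Big(\frac r{\eta^2}\Big)^{2/3}+L .$$
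*Moreover, $\mathsf C(S,\eta)$ is at most $O(L)$ times the right-hand side. The lower bound also holds in $\mathbb R^D$ for every $D\ge2r$.*

The upper bound is attained by the test below. Set
$$\rho=C\sqrt{L/r},\qquad \tau=\min\Big\{1,\frac{\eta^2}{64r}\Big\},\qquad \varepsilon=\min\Big\{\frac\tau{8\rho},\ \tau^{1/3}\Big\},$$
with $C\ge 2$ as in Lemma 7. Let $H_a$ be the even function with $H_a(0)=0$ and $H_a''(x)=2(1-|x|/a)_+$. Then $H=2H_{2\tau}-H_\tau$ is a smoothed Huber function. Put
$$\Theta(w)=2\sum_jH(w_j)-\|w\|_2^2 .$$

> **Input:** a subspace $S\subset\mathbb R^{2r}$, a gap $\eta$ and a query $q$.
>
> **Output:** *near* or *far*.
>
> **Preprocessing:** Draw a Gaussian matrix $\Psi$ with $O(L/\varepsilon^2)$ rows. Draw $O(\varepsilon^4/\tau^2)$ further rows for the cosine sketches of Section 4. All rows are applied to $\Pi q$.
>
> **Test:**
> 1. By linear programming, find $\hat x$ with $\|\hat x\|_1\le1$ and $\Psi\Pi\hat x=\Psi\Pi q$. If there is none, answer *far*.
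> 2. For $w=2\Pi(q-\hat x)$, estimate $\|w\|_2^2$ and $\Theta(w)$ from the cosine sketches. Answer *near* if and only if the estimates are at most $2\varepsilon^2$ and $31\tau$, respectively.

A weaker upper bound holds with no assumption on the subspace.

**Theorem 5.** *For every $r$-dimensional $S\subset\mathbb R^D$ and every $\eta\ge2$, both $\mathsf M(S,\eta)$ and $\mathsf C(S,\eta)$ are $O((1+r/\eta^2)L)$.*

The lower bounds carry over to Problem 1 with only two subspaces.

**Corollary 6.** *Let $S\subset\mathbb R^{2r}$ have dimension $r$, and consider the known $3r$-dimensional subspaces $S_1=S\times\mathbb R^{2r}$ and $S_2=\mathbb R^{2r}\times S$. The lower bounds that Theorems 3 and 4 give for $S$ also hold for identifying the nearer of $S_1,S_2$ under gap $\eta$, with success probability $2/3$.*

We note three consequences.

1) For polylogarithmic gaps, the worst-case cost is $\tilde\Theta(r)$ in both models. The need for about $r$ measurements in [1] thus comes from the $\ell^1$ distance itself. It survives any tailoring of the projection to the database and any change of decoder. To reach polylogarithmically many measurements for all subspaces, a gap of $\tilde\Theta(\sqrt r)$ is necessary and sufficient.

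2) In Theorem 4 the exponent of $\eta$ changes from $4$ to $4/3$ at $\eta=r^{1/8}$. Below this point, both costs are $\tilde\Theta(r/\eta^4)$, so interaction saves only logarithmic factors.

3) The communication bound holds for integer inputs of $O(L)$ bits per coordinate (Section 5.3). By the usual simulation, a $k$-pass turnstile algorithm needs $\tilde\Omega(r/(k\eta^4))$ bits to approximate the *cost* of $\ell^1$ regression within a factor $\eta$. This holds even when the design matrix is fixed and only the response is streamed.

**Idea of the Analysis.** A dense Gaussian residual of amplitude $\sigma$ is far from $S$. A sparse residual with spikes of height $\sigma^2$ on a $\sigma^{-2}$ fraction of the coordinates has the same energy, but its $\ell^1$ norm is $\sigma$ times smaller. We adjust the two coordinate laws so that their characteristic functions agree at all frequencies up to $\sigma^{-2}$. It remains to show that, under Cauchy noise, a cheap scheme cannot detect higher frequencies.

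- For $d$ measurements, Cauchy noise contains Gaussian noise of variance about $r/d$. This erases the higher frequencies when $r/d\gg\sigma^4$.
- For protocols, we generate a small shift of Cauchy noise exactly from weakly correlated bits. Modulo $S$, a spike is a small shift of all coordinates. An XOR lemma then bounds high-order differences of the acceptance probability along each spike.

The algorithm uses the fact that $\Pi$ maps a spike to a spike plus a flat tail of equal energy. The statistic $\Theta$ measures the tail energy that the visible spikes do not account for.

## 3 Related Work

Cauchy sketches for $\ell^1$ go back to Indyk [2]. Oblivious sketches for subspaces and regression were developed in [1, 3, 4, 5, 6], and all use at least $r$ rows. The full version of [1] proves that $r$ rows are necessary for oblivious projections decoded by $\ell^1$ regression. Other lower bounds concern distributed regression in which the design matrix is part of the input [7], or algorithms that sample coordinates [8]. In both cases the minimizer must be output. None of these bounds applies to Problem 2.

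Problem 2 is distance estimation in the quotient norm $\ell_1^D/S$. Two standard sources of lower bounds for norms fall short here.

- The first is to find a large copy of $\ell_p$, $p>2$, and apply [9]. The dual of our quotient is a subspace of $\ell_\infty^D$, so the quotient has cotype-2 constant $O(\sqrt L)$. It contains such copies only in polylogarithmic dimension.
- The second is the theorem of Andoni, Krauthgamer and Razenshteyn [10], which converts non-embeddability into communication bounds. The quotient embeds in $\ell_1$ with distortion $1+\sqrt r$ (Section 4.1), so this route cannot give more than order $\sqrt r/\eta$.

To our knowledge, no near-linear bound was known for a quotient of $\ell_1$.

Several ingredients are borrowed. Hiding an $\ell^1$ norm under Gaussian noise by matching moments is due to Lepski, Nemirovski and Spokoiny [11]. Trading Gaussian variance against sparse contamination by matching low frequencies appears in Cai and Jin [12], and Lemma 9 is a version of that idea. The exponent $2/3$ arises as it does in closeness testing, where heavy elements mask light ones [13]. Lemma 11 is related to the use of heavy-tailed diagonal scalings to pass from $\ell^1$ to $\ell^2$ [14]. Cosine estimators come from [15], and their extension to general Lévy exponents from [16].

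The communication bound uses two published theorems, stated in Section 5.3. One concerns the detection of correlations [17, 18], and the other is the XOR lemma of Iyer and Rao [19]. Theorem 4 depends on neither.

## 4 Analysis of the Algorithms

We use three standard facts.

**Lewis basis [20].** Every $k$-dimensional subspace of $\mathbb R^D$ is the column span of a $D\times k$ matrix $A$ whose nonzero rows satisfy $\sum_j a_ja_j^\top/\|a_j\|_2=I_k$. Taking traces gives $\sum_j\|a_j\|_2=k$. By Cauchy–Schwarz,
$$\|Ay\|_1\le\sqrt k\,\|y\|_2 .\tag{1}$$

**Maurey's net [21].** Let $\mathcal N_k$ be the set of averages of $k$ elements of $\{0,\pm e_1,\dots,\pm e_D\}$. It has at most $(2D+1)^k$ elements. If $T$ has columns of Euclidean norm at most 1 and $\|x\|_1\le1$, then some $\hat x\in\mathcal N_k$ satisfies $\|T(x-\hat x)\|_2\le k^{-1/2}$.

**Cosine sketch.** Let $p$ be a random vector with $\mathbb E\cos\langle p,w\rangle=e^{-\psi(w)}$, and let $\mathcal W$ be a finite set. By Hoeffding's inequality, averaging over $O(\delta^{-2}\log(2|\mathcal W|))$ independent copies of $p$ estimates $e^{-\psi(w)}$ within $\delta$ for all $w\in\mathcal W$, with probability $0.99$. Each measurement is needed only modulo $2\pi$ and to accuracy $O(\delta)$. One party can therefore send her share of it in $O(\log(2/\delta))$ bits.

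### 4.1 Arbitrary subspaces

*Proof of Theorem 5.* Let $A$ be a Lewis basis of $S$. Let $T$ have columns $a_j/\|a_j\|_2$, or $0$ when $a_j=0$, so that $TA=I$. Put $k=\lceil16r/\eta^2\rceil$. For $\hat x\in\mathcal N_k$ define
$$w_{\hat x}=q-ATq+AT\hat x\ \in\ q+S .$$
If $q$ is far, then $\|w_{\hat x}\|_1\ge\eta$ for every $\hat x$. If $q\in x+S$ with $\|x\|_1\le1$, then $w_{\hat x}=x-AT(x-\hat x)$. By (1), some $\hat x$ then has $\|w_{\hat x}\|_1\le1+\sqrt{r/k}\le3\eta/4$.

Use the cosine sketch with i.i.d. Cauchy entries of scale $1/\eta$, for which $\psi(w)=\|w\|_1/\eta$, and with a small constant $\delta$. It separates the two cases with $O(kL)$ measurements of $q-ATq$, or with $O(kL)$ bits. ∎

Taking $\hat x=0$ gives $d_1(q,S)\le\|q-ATq\|_1\le(1+\sqrt r)\,d_1(q,S)$. This is the embedding mentioned in Section 3.

### 4.2 Random subspaces

Here $D=2r$ and $B=2\Pi-I$.

**Lemma 7.** *With probability at least $1-1/D$ over $S$, for all $x,y\in\mathbb R^D$,*
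$$|x^\top By|\le\rho\,(\|x\|_1\|y\|_2+\|x\|_2\|y\|_1),\qquad\rho=C\sqrt{L/r}.\tag2$$

*Proof.* For a fixed unit vector $x$, the variable $\|\Pi x\|_2^2$ has law $\mathrm{Beta}(r/2,r/2)$. Hence $\mathbb P[|x^\top Bx|>u]\le2e^{-cru^2}$. Take a union bound over all $m$, all supports of size $m$, and a $1/4$-net of size $9^m$ on each support. This gives $|x^\top By|\lesssim\sqrt{mL/r}\,\|x\|_2\|y\|_2$ for all $m$ and all $m$-sparse $x,y$.

For general nonzero $x,y$, let $m=\lceil\max\{\|x\|_1^2/\|x\|_2^2,\ \|y\|_1^2/\|y\|_2^2\}\rceil$. Cut $x$ into blocks of $m$ entries in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt m\le2\|x\|_2$. Do the same for $y$, and sum the sparse bound over pairs of blocks. ∎

If $\tau<64\rho^2$, then $\eta^2\lesssim L$, and measuring all $2r$ coordinates meets the bound of Theorem 4. So assume $\tau\ge64\rho^2$. Then
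$$8\rho\varepsilon\le\tau\le\varepsilon^2,\qquad 8\rho\le\varepsilon,\qquad\eta\ge128 .$$

We have $H(x)=x^2$ for $|x|\le\tau$, and $\tau|x|\le H(x)\le3\tau|x|$ for $|x|\ge\tau$. Given $w$, let $J=\{j:|w_j|>\tau\}$, and let $v$ agree with $w$ on $J$ and vanish elsewhere. Then
$$\Theta(w)=\|w\|_2^2-2\|v\|_2^2+2\sum_{j\in J}H(w_j).\tag3$$

**Lemma 8.** *Assume (2), and let $w=2\Pi u$.*

*(a) If $\|w\|_2\le2\varepsilon$, then $\tau\|v\|_1+4\|\Pi(u-v)\|_2^2\le\Theta(w)$.*

*(b) If $\|w\|_2\le\varepsilon$ and $\|u\|_1\le2$, then $\Theta(w)\le30\tau$.*

*Proof.* (a) Since $\Pi w=w$,
$$4\|\Pi(u-v)\|_2^2=\|w-2\Pi v\|_2^2=\|w\|_2^2-2\|v\|_2^2+2v^\top Bv .$$
By (2), $2v^\top Bv\le8\rho\varepsilon\|v\|_1\le\tau\|v\|_1$. The last term of (3) is at least $2\tau\|v\|_1$, and the claim follows.

(b) We have $w=u+Bu$ and $\|w\|_2^2=2\langle u,w\rangle$. By (2), $\varepsilon^2\ge2\|u\|_2^2-8\rho\|u\|_2$, so $\|u\|_2\le\varepsilon$.

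Pair $w$ with $\mathrm{sign}(v)$, and use $\tau|J|\le\|v\|_1$:
$$\|v\|_1\le2+\rho\big(\varepsilon|J|+2\sqrt{|J|}\big)\le3+(\rho\varepsilon+\rho^2)|J|\le3+\tfrac9{64}\|v\|_1 .$$
Hence $\|v\|_1\le4$, and $|v^\top Bu|\le6\rho\varepsilon\le\tau$.

Now $\langle u,v\rangle=\|v\|_2^2-v^\top Bu$ and $\langle u,w-v\rangle\le2\tau$. Therefore $\|w\|_2^2\le2\|v\|_2^2+6\tau$. The last term of (3) is at most $6\tau\|v\|_1\le24\tau$. ∎

*Proof of the upper bounds in Theorem 4.* We first describe Step 2. The triangle function $(1-|x|/a)_+$ is the characteristic function of a Fejér density $F_a$. Integrating twice gives
$$H_a(x)=\int2(1-\cos xu)\,u^{-2}F_a(u)\,du .$$
By the Lévy–Khintchine formula, $\exp(-H_a/\varepsilon^2)$ is a characteristic function. Rows with i.i.d. entries therefore give cosine sketches for $\psi(w)=\varepsilon^{-2}\sum_jh(w_j)$, for each $h\in\{x^2,H_\tau,H_{2\tau}\}$. In each case $0\le h(x)\le x^2$.

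Draw these rows independently of Step 1, with accuracy $\delta=c\tau/\varepsilon^2$. Their values on $w$ are obtained by linearity. Estimate each sum by $-\varepsilon^2$ times the logarithm of the average cosine, or by $+\infty$ if that average is not positive. An infinite estimate yields the answer *far*. With probability $0.97$ the following hold.

- If $\|w\|_2>2\varepsilon$, the estimate of $\|w\|_2^2$ exceeds $2\varepsilon^2$.
- If $\|w\|_2\le2\varepsilon$, then each $\psi(w)\le4$ and each sum is estimated within $\tau/7$. So $\Theta(w)$ is estimated within $\tau$.

Suppose $q\in x+S$ with $\|x\|_1\le1$. Then Step 1 is feasible, and $w=2\Pi(x-\hat x)$ lies in $\ker\Psi$. It also lies in $\{2\Pi u:\|u\|_1\le2\}$, a set of Gaussian width $O(\sqrt L)$. By the $M^*$ bound [22], the section of a set by the kernel of an $m$-row Gaussian matrix has expected diameter $O(\text{width}/\sqrt m)$. Hence $\|w\|_2\le\varepsilon$ with probability $0.99$. By Lemma 8(b), the test answers *near*.

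Conversely, suppose the test answers *near* and the two statements above hold. Then $\|w\|_2\le2\varepsilon$ and $\Theta(w)\le32\tau$. Lemma 8(a) with $u=q-\hat x$ gives
$$d_1(q,S)\le\|\hat x\|_1+\|v\|_1+\sqrt{2r}\,\|\Pi(u-v)\|_2\le33+4\sqrt{r\tau}\le33+\eta/2<\eta .$$
The number of rows is $O(L/\varepsilon^2+\varepsilon^4/\tau^2)=O(L\rho^2/\tau^2+L\tau^{-2/3})$, as claimed.

For communication, Theorem 5 covers the case $\tau<64\rho^2$. Otherwise, replace Step 1 by a search over $\mathcal N_k$ with $k=\lceil16/\varepsilon^2\rceil$. For a near query, some $\hat x\in\mathcal N_k$ gives $\|w\|_2\le\varepsilon/2$. A Gaussian cosine sketch with $O(kL)$ rows then finds an $\hat x$ with $\|w\|_2\le\varepsilon$. Every measurement now belongs to a cosine sketch and costs $O(L)$ bits. ∎

## 5 Analysis of the Lower Bounds

We write $\hat\nu(\xi)=\int e^{i\xi x}d\nu(x)$. By Cauchy–Schwarz and Plancherel, functions on $\mathbb R$ satisfy
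$$\|f\|_{L^1}\lesssim\|\hat f\|_{L^2}+\|\hat f'\|_{L^2}.\tag4$$

### 5.1 Near and far queries

**Lemma 9.** *Let $\sigma\ge1$ and $\omega=\sigma^{-2}$. There are probability laws $\nu_0,\nu_1$ on $\mathbb R$ with the following properties.*

*(a) $\hat\nu_0-\hat\nu_1$ is supported in $\{\omega\le|\xi|\le1\}$.*

*(b) A variable $x\sim\nu_0$ has $\mathbb E|x|\lesssim1$. A variable $x\sim\nu_1$ can be coupled with $g\sim N(0,1)$ so that $\mathbb E|x-\sigma g|\lesssim1$.*

*Proof.* Fix a real even Schwartz function $K$ with $\hat K=1$ on $[-1,1]$, and put $K_\omega(x)=\omega K(\omega x)$. Let $G_u=N(0,u)$. By the heat equation,
$$\lambda:=G_{\sigma^2}*K_\omega-K_\omega=\tfrac12\int_0^{\sigma^2}G_u*K_\omega''\,du .$$
Hence $\int|\lambda|\lesssim\sigma^2\omega^2=\sigma^{-2}$, and $\int|x||\lambda|\lesssim\sigma^2(\omega+\sigma\omega^2)\lesssim1$.

Since $\int\lambda=0$, the positive and negative parts $\lambda_\pm$ have the same mass $m$. Define
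$$\nu_0'=\frac{\delta_0+\lambda_+}{1+m},\qquad\nu_1'=\frac{G_{\sigma^2}+\lambda_-}{1+m}.$$
Their characteristic functions differ by $(1-\hat G_{\sigma^2})(1-\hat K_\omega)/(1+m)$, which vanishes on $[-\omega,\omega]$.

The law $\nu_0'$ has first absolute moment $O(1)$. For $\nu_1'$, take $x=\sigma g$ with probability $1/(1+m)$, and otherwise draw $x$ independently from $\lambda_-/m$. Then $\mathbb E|x-\sigma g|\le\int|x|\lambda_-+m\sigma\lesssim1$.

Finally, convolve both laws with the density proportional to $(\sin(x/4)/x)^4$. This density has finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. ∎

Let $\zeta\in\mathbb R^D$ have i.i.d. standard Cauchy entries, and let $g$ be a standard Gaussian vector. For $t\ge1$ set
$$R=C_1tDL,\qquad\sigma=C_2\,\eta\,tL^{3/2}.\tag5$$

**Lemma 10.** *Suppose $\mathbb E\|x^0\|_1\lesssim D$ and $\mathbb E\|x^1-\sigma g\|_1\lesssim D$. Put $z^0=x^0+t\zeta$ and $z^1=x^1+t\zeta$, with $\zeta$ independent of $x^0,x^1$. If $\dim S\le D/2$ and $C_1,C_2$ are suitably large, then each of the events $d_1(z^0,S)\le R$ and $d_1(z^1,S)\ge\eta R$ has probability at least $0.99$.*

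*Proof.* Truncating the entries at $CD$ and applying Markov's inequality gives $\|\zeta\|_1\lesssim DL$ with probability $0.999$. So each of $\|z^0\|_1$ and $\|z^1-\sigma g\|_1$ is at most $R$ with probability $0.995$.

With probability $0.999$ we have $\|\Pi g\|_2^2\ge D/4$ and $\|\Pi g\|_\infty\lesssim\sqrt L$. In that case
$$d_1(g,S)\ge\frac{\langle\Pi g,g\rangle}{\|\Pi g\|_\infty}\gtrsim \frac D{\sqrt L}.$$
Thus $d_1(z^1,S)\ge\sigma d_1(g,S)-R\ge\eta R$. ∎

Rescale Problem 2 so that its thresholds are $R$ and $\eta R$. We use the queries $\Pi z^0$ and $\Pi z^1$, noting that $d_1(\Pi z,S)=d_1(z,S)$. A correct scheme has acceptance probabilities at least $0.3$ apart on these two distributions. We prove each lower bound by showing that for *any* cheaper scheme they are within $0.05$.

### 5.2 Linear measurements

By the Kashin–Garnaev–Gluskin theorem [23], with probability $1-2e^{-cr}$ a random $r$-dimensional $S$ satisfies
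$$\|p\|_2\lesssim\sqrt{L/r}\,\|p\|_1\quad\text{for all }p\in S^\perp.\tag6$$
By duality, $\mu(S)=\max\{\|p\|_\infty:p\in S^\perp,\ \|p\|_1\le1\}$. So (6) also gives $\mu(S)\lesssim\sqrt{L/r}$.

Write $\zeta_j=g''_j/|h_j|$, where the $g_j''$ and $h_j$ are independent standard Gaussians. Given $h$, the vector $P\zeta$ is Gaussian with covariance $\Sigma=P\,\mathrm{diag}(h_j^{-2})P^\top$.

**Lemma 11 (Cauchy noise contains Gaussian noise).** *Assume (6), and let $P$ have $d$ orthonormal rows in $S^\perp$. With probability $0.99$ over $h$, we have $\Sigma\succeq\beta^2I$, where $\beta^2=cr/(dL^2)$.*

*Proof.* Let $A$ be a Lewis basis of the row space of $P$. For its nonzero rows put $X_j=h_j^{-2}a_ja_j^\top$. Since $\mathbb Ee^{-u/h_j^2}=e^{-\sqrt{2u}}$, for $\theta>0$ we have
$$\log\mathbb Ee^{-\theta X_j}=-\sqrt{2\theta}\ \frac{a_ja_j^\top}{\|a_j\|_2}.$$
Subadditivity of matrix cumulant generating functions [24, Lemma 3.4] gives
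$$\mathbb E\,\mathrm{tr}\exp\Big(-\theta\sum_jX_j\Big)\le\mathrm{tr}\exp\Big(\sum_j\log\mathbb Ee^{-\theta X_j}\Big)=d\,e^{-\sqrt{2\theta}} .$$
Markov's inequality with $\theta=1/(2u^2)$ yields $\mathbb P[\lambda_{\min}(\sum_jX_j)\le u]\le de^{-1/(2u)}$.

Take $u=1/(2\log(100d))$. With probability $0.99$, every $p=Ay$ then satisfies, by (1) and (6),
$$\sum_jp_j^2/h_j^2\ \ge\ u\|y\|_2^2\ \ge\ \frac ud\|p\|_1^2\ \gtrsim\ \frac r{dL^2}\|p\|_2^2 .\qquad∎$$

*Proof of the lower bound in Theorem 4.* Take $t=1$ in (5). By averaging, fix the measurement matrix. The queries lie in $S^\perp$, so we may assume that it has $d$ orthonormal rows in $S^\perp$. The decoder then sees $Pz^0$ or $Pz^1$.

On the event of Lemma 11, $P\zeta$ is distributed as $\beta Pg'$ plus an independent Gaussian vector, where $g'$ is a fresh standard Gaussian. Hence
$$\mathrm{TV}(Pz^0,Pz^1)\le0.01+\mathrm{TV}\big(P(x^0+\beta g'),\,P(x^1+\beta g')\big).\tag7$$

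*First term.* Let $x^0\sim\nu_0^{\otimes D}$ and $x^1\sim\nu_1^{\otimes D}$. Suppose $d\le cr/(\eta^4L^9)$. Then $C\sigma^4L\le\beta^2\le D$, with $C$ as large as we wish.

Let $f$ be the density of $(\nu_0-\nu_1)*G_{\beta^2}$. We have $|\hat\nu_0'|,|\hat\nu_1'|\lesssim\sigma$, where the prime now denotes the derivative. So Lemma 9(a) and (4) give
$$\|f\|_{L^1}\lesssim(\sigma+\beta^2)\,e^{-\beta^2\omega^2/2}\le D^{-3}.$$
Summing over coordinates, $x^0+\beta g'$ and $x^1+\beta g'$ are within $1/D$ in total variation. So (7) is below $0.05$.

*Second term.* Let $x^0=0$ and $x^1=\sigma g$. The two laws on the right of (7) are $N(0,\beta^2I_d)$ and $N(0,(\beta^2+\sigma^2)I_d)$. By Pinsker's inequality, their distance is at most
$$\sqrt d\,\sigma^2/\beta^2\lesssim d^{3/2}\eta^2L^5/r .$$
This is below $0.04$ when $d\le c\,(r/(\eta^2L^5))^{2/3}$. ∎

### 5.3 Interactive protocols

Call $X,Y\in\{\pm1\}^M$ *$\gamma$-correlated* if the pairs $(X_j,Y_j)$ are independent, have unbiased marginals, and satisfy $\mathbb EX_jY_j=\gamma$. Protocol outputs are written as $\pm1$, with $+1$ meaning acceptance. We use two published theorems.

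**Correlation bound [17, 18].** The acceptance probability of a public-coin $s$-bit protocol on $\gamma$-correlated inputs differs from its value at $\gamma=0$ by $O(|\gamma|\sqrt s)$, uniformly in $M$.

**XOR lemma [19].** Let $f$ be a $\pm1$-valued two-party function on a finite domain, and let $\pi$ be an input distribution. Let $\mathrm{adv}_\pi(s,f)$ be the maximum of $\mathbb E[f\cdot\text{output}]$ over $s$-bit protocols. Let $f^{\otimes t}$ be the product of the values of $f$ on $t$ inputs. There is an absolute constant $\kappa>0$ such that, if $s_0>1/\kappa$ and $\mathrm{adv}_\pi(s_0,f)<\kappa$, then
$$\mathrm{adv}_{\pi^{t}}\Big(\frac{\kappa s_0\sqrt t}{\log(s_0t)},\,f^{\otimes t}\Big)<e^{-\kappa t}.$$

**Lemma 12.** *Let $1\le s,t\le D^2$ and $\gamma=c/\sqrt{sL}$. Draw $b\in\{\pm1\}^t$ uniformly. Given $b$, draw $t$ independent pairs $X^l,Y^l\in\{\pm1\}^D$, with the $l$-th pair $b_l\gamma$-correlated. Every $s$-bit protocol satisfies $|\mathbb E[b_1\cdots b_t\cdot\mathrm{output}]|\le e^{-\kappa t}$.*

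*Proof.* Extend the strings to a large odd length $M$. Let $f=\mathrm{sign}\langle X,Y\rangle$, and let $\pi$ be the equal mixture of the correlations $\pm\gamma$. As $M\to\infty$, $f$ equals the sign of the correlation with probability tending to 1.

Choose $s_0=\lceil CsL\rceil$ so that $s_0>1/\kappa$ and $\kappa s_0/\log(s_0t)\ge s$. If $c$ is small, the correlation bound gives $\mathrm{adv}_\pi(s_0,f)\le O(\gamma\sqrt{s_0})+o(1)<\kappa$. Apply the XOR lemma and let $M\to\infty$. ∎

The next lemma is the main step. It converts a weak correlation into an exact translation of Cauchy noise, with no communication.

**Lemma 13 (Shifting Cauchy noise).** *There is $c_1\in(0,1]$ with the following property. For $0<\gamma\le1$ and $|\theta|\le c_1\gamma$, there is a random pair of functions $\alpha,\alpha':\{\pm1\}\to\mathbb R$ such that, for both $b\in\{\pm1\}$, if the bits $X,Y$ are $b\gamma$-correlated and independent of $(\alpha,\alpha')$, then*
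$$\alpha(X)+\alpha'(Y)-b\theta\ \text{ is standard Cauchy.}$$
*Moreover, $\mathbb P[|\alpha(X)|>v]\lesssim1/v$ for $v\ge1$.*

*Proof.* Let $\varphi$ be the Cauchy density. It satisfies $|\varphi'|\le\varphi$, hence $\varphi(z+v)\le e^{|v|}\varphi(z)$. It also satisfies $\varphi*\varphi\le2\varphi$. Define
$$\mathcal A_hf(z)=\frac{f(z+h)+f(z-h)}2,\qquad\partial_hf(z)=\frac{f(z+h)-f(z-h)}{2h}.$$

*Step 1: write the shift as a mixture of second differences.* Let $f$ be the average of the translates $\varphi(\cdot+v)$ over $|v|\le|\theta|$. Then $\varphi(\cdot-\theta)-\varphi(\cdot+\theta)=-2\theta f'$, and $f,|f'|\lesssim\varphi$.

We have $h_0^{-1}\int_0^{h_0}\mathcal A_hf'\,dh=\partial_{h_0}f$ and $\mathcal A_h\partial_h=\partial_{2h}$. Since $\partial_hf\to0$ as $h\to\infty$, telescoping gives
$$f'=\frac1{h_0}\int_0^{h_0}(I-\mathcal A_h)f'\,dh+\sum_{l\ge0}(I-\mathcal A_{2^lh_0})\,\partial_{2^lh_0}f .$$
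Average this over $h_0\in[1,2]$ with density $1/(h_0\log2)$. For a probability density $w$ on $[0,2]$, we obtain
$$f'=\int_0^\infty(I-\mathcal A_h)f_h\,dh,\qquad f_h=w(h)f'+\frac{\mathbf 1_{h\ge1}}{h\log2}\,\partial_hf .$$
The integral converges absolutely. Indeed, $h^{-2}\lesssim\varphi(h)$ for $h\ge1$, so
$$\int_0^\infty(I+\mathcal A_h)|f_h|\,dh\ \lesssim\ \varphi+\int_1^\infty\sum_{k=-2}^2\varphi(\cdot+kh)\,\frac{dh}{h^2}\ \lesssim\ \varphi+\varphi*\varphi\ \lesssim\ \varphi .$$

Put $\Gamma_h=-(2\theta/\gamma)f_h$, and note that $\mathcal A_\theta\varphi\ge\varphi/e$. If $c_1$ is small, then
$$\int_0^\infty(I-\mathcal A_h)\Gamma_h\,dh=\frac{\varphi(\cdot-\theta)-\varphi(\cdot+\theta)}\gamma,\qquad \varphi_0:=\mathcal A_\theta\varphi-\frac12\int_0^\infty(I+\mathcal A_h)|\Gamma_h|\,dh\ \ge0 .$$

*Step 2: sample.* The measures $|\Gamma_h(u)|\,dh\,du$ and $\delta_0(dh)\,\varphi_0(u)\,du$ have total mass 1 together. Draw $(h,u)$ from their sum. Let $\varsigma=\mathrm{sign}\,\Gamma_h(u)$, with $\varsigma=1$ if $h=0$. Set
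$$\alpha(X)=hX/2,\qquad\alpha'(Y)=u-\varsigma hY/2 .$$

The event $XY=\varsigma$ has probability $(1+\varsigma b\gamma)/2$, and on it the sum equals $u$. Otherwise the sum is $u\pm h$ with a fair sign. The density of the sum is therefore
$$\varphi_0+\int_0^\infty\Big[\frac{|\Gamma_h|+b\gamma\Gamma_h}2+\mathcal A_h\frac{|\Gamma_h|-b\gamma\Gamma_h}2\Big]dh=\mathcal A_\theta\varphi+\frac b2\big(\varphi(\cdot-\theta)-\varphi(\cdot+\theta)\big).$$
This equals $\varphi(\cdot-b\theta)$. The tail bound holds because $\|\Gamma_h\|_{L^1}\lesssim h^{-2}$ for $h>2$. ∎

Now let $t=\lceil C_3L\rceil$, with $C_3$ large, and let $N$ be a sufficiently large power of $D$. Let $U$ be uniform on $[-N,N]^D$. Fix any $s$-bit protocol with $s\le D^2$, and take $\gamma$ from Lemma 12. Define
$$F(z)=\mathbb P[\text{the protocol accepts the shares }(U,\ \Pi z-U)],\qquad\bar F(x)=\mathbb EF(x+t\zeta).$$
Both functions are constant on cosets of $S$.

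**Lemma 14.** *For all $y\in\mathbb R^D$, all $i$, and all $0<\delta\le c_1\gamma/\mu$,*
$$\Big|\mathbb E_b\Big[b_1\cdots b_t\ \bar F\big(y+\delta(b_1+\dots+b_t)e_i\big)\Big]\Big|\le e^{-\kappa t}.$$

*Proof.* Choose $u\in e_i+S$ with $\|u\|_\infty\le\mu$. Given the inputs of Lemma 12, the parties apply Lemma 13 to each pair $(X^l_j,Y^l_j)$. They use $\theta=\delta u_j$ and independent public randomness. Summing over $l$, they obtain vectors $a,a'$. Given $b$, the sum $a+a'$ is distributed as $t\zeta+\delta(\sum_lb_l)u$.

They run the protocol on $U+\Pi a$ and $\Pi(y+a')-U$, with $U$ public. These inputs have the form $(U',\Pi z-U')$, where $z=y+a+a'$ and $U'=U+\Pi a$.

Given $a$ and $a'$, the laws of $U'$ and $U$ are within $\min\{1,\sqrt D\|a\|_1/N\}$ in total variation. By the tail bound of Lemma 13, the expectation of this quantity is $O(tD^{3/2}N^{-1}\log N)\le\frac12e^{-\kappa t}$.

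Given $b$, the acceptance probability is thus within $\frac12e^{-\kappa t}$ of $\bar F(y+\delta(\sum_lb_l)e_i)$. By Lemma 12, the acceptance indicator has correlation at most $\frac12e^{-\kappa t}$ in absolute value with $b_1\cdots b_t$. ∎

*Proof of Theorem 3.* The dual formula for $\mu$ in Section 5.2 gives $\mu\ge1/D$. Suppose $1\le s\le c/(\mu^2\eta^4L^{11})$, so that $s\le D^2$. By (5), $\sigma\asymp\eta L^{5/2}$. For small $c$ this gives
$$\pi/\omega=\pi\sigma^2\le c_1\gamma/\mu\le D.\tag8$$

Let $\nu=\nu_0-\nu_1$. We express $\nu$ through the differences that Lemma 14 controls. Let $\Delta_\delta$ be the signed measure with mass $\pm\frac12$ at $\pm\delta$, so that $\hat\Delta_\delta(\xi)=i\sin\delta\xi$.

Choose an absolute constant $\Lambda\in(1,2)$ such that $\sin\xi\ge e^{-\kappa/2}$ on the interval $\mathcal I=[\pi/(2\Lambda),\pi\Lambda/2]$. Fix a smooth even function $\chi$, supported in $\pm\mathcal I$, with $\sum_{n\in\mathbb Z}\chi(\Lambda^n\xi)=1$ for $\xi\ne0$. Define $k_n$ by
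$$\hat k_n(\xi)=\frac{\chi(\Lambda^n\xi)}{(i\sin\Lambda^n\xi)^t}.$$
By scaling and (4), $\|k_n\|_{L^1}=\|k_0\|_{L^1}\lesssim te^{\kappa t/2}$.

Comparing Fourier transforms and using Lemma 9(a),
$$\nu=\sum_n\Delta_{\Lambda^n}^{*t}*k_n*\nu ,$$
where the sum runs over the $n$ with $\pi/(2\Lambda)\le\Lambda^n\le\pi\Lambda/(2\omega)$. By (8) there are $O(L)$ such $n$, and each satisfies $\Lambda^n\le c_1\gamma/\mu$.

Apply Lemma 14 at every base point $y+xe_i$, and integrate against $k_n*\nu$. For all $y$ and $i$, if $C_3$ is large,
$$\Big|\int\bar F(y+xe_i)\,d\nu(x)\Big|\le CLt\,e^{-\kappa t/2}\le D^{-2}.$$
Now change the coordinates from $\nu_0$ to $\nu_1$ one at a time. For $x^0\sim\nu_0^{\otimes D}$ and $x^1\sim\nu_1^{\otimes D}$, this gives
$$|\mathbb EF(z^0)-\mathbb EF(z^1)|\le1/D.\tag9$$
By Lemma 10, the protocol does not solve Problem 2. This proves the bound on $\mathsf C$.

For $\mathsf M$, add an independent standard Gaussian vector $g'$ to $x^0$ and $x^1$. Lemma 10 still applies. Let $P$ have $d$ orthonormal rows in $S^\perp$, and consider the following protocol. The first party sends $PU$ to accuracy $D^{-2}$ per entry, using $O(dL)$ bits. The second adds $P(\Pi z-U)$ and a standard Gaussian vector in $\mathbb R^d$, and runs the decoder.

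The decoder's input is within $1/D$ of $P(z+g')$ in total variation. If $d\le c/(\mu^2\eta^4L^{12})$, then (9) applies to this protocol. The decoder's acceptance probabilities on the two distributions are therefore within $3/D$. ∎

The shares in this proof have magnitude $D^{O(1)}$ with probability $1-o(1)$. Rounding them to integers moves $q$ by at most $D=o(R)$ in $\ell^1$. Since (9) also covers protocols that begin by rounding, the communication bound holds for $O(L)$-bit integer inputs, with rescaled thresholds.

### 5.4 Two subspaces

*Proof of Corollary 6.* For $q=(q_1,q_2)$ we have $d_1(q,S_1)=d_1(q_1,S)$ and $d_1(q,S_2)=d_1(q_2,S)$. Draw the two halves independently from the near and far distributions used in the relevant lower bound. By Lemma 10, a correct scheme separates (near, far) from (far, near) with advantage at least $0.3$.

Pass from one to the other through (near, near). Each of the two steps changes only one half. If the other half is generated from public randomness, the scheme becomes a scheme of the same cost on $\mathbb R^{2r}$. When the cost is below the stated bound, each step changes the output probability by at most $0.05$. This is a contradiction. ∎

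## 6 What Remains Open

For polynomially large gaps, we do not know whether some subspace is harder than a random one: its cost could lie anywhere between the rates of Theorems 4 and 5. The matching upper bound of Theorem 4 is proved only for $D=2r$, and the communication complexity of a random subspace is determined only for $\eta\le r^{1/8}$. The logarithmic factors have not been optimized.

## References

[1] J. Sun, Y. Zhang and J. Wright. Efficient point-to-subspace query in $\ell^1$: theory and applications in computer vision. arXiv:1211.0757, 2012. Full version: arXiv:1208.0432.

[2] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[3] C. Sohler and D. Woodruff. Subspace embeddings for the $\ell_1$-norm with applications. *STOC*, 2011.

[4] A. Backurs, P. Indyk, E. Price, I. Razenshteyn and D. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076.

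[5] A. Munteanu, S. Omlor and D. Woodruff. Almost linear constant-factor sketching for $\ell_1$ and logistic regression. arXiv:2304.00051.

[6] A. Munteanu and S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339.

[7] Y. Li, H. Lin and D. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. arXiv:2307.05117.

[8] A. Parulekar, A. Parulekar and E. Price. L1 regression with Lewis weights subsampling. arXiv:2105.09433.

[9] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[10] A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

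[12] T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

[13] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith and P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.

[14] D. Woodruff and Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. *COLT*, 2013.

[15] D. Kane, J. Nelson and D. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[16] S. Pettie and D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. *ITCS*, 2025.

[17] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[18] U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

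[19] S. Iyer and A. Rao. XOR lemmas for communication via marginal information. *STOC*, 2024.

[20] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[22] R. Vershynin. *High-Dimensional Probability*, Section 9.4. Cambridge University Press, 2018.

[23] A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 1984.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
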